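# Coupled User Preference Learning for Edge Caching: The Minimax Regret of the Cache Hit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies edge caching for mobile users whose requests follow unknown logistic preference models. We propose a polynomial-time policy that corrects every user's model with a common signal, the normalized error of the regional popularity estimate. With $U$ users, $N$ content features, cache size $C$ and $T\ge N$ time periods, it loses $\tilde O(U^{3/4}\sqrt{NCT}+UNC)$ cache hits relative to caching by the true popularity. This improves the regret bound of Jiang, Ma, Bennis, Zheng and You by polynomial factors in $U$ and $C$. We prove a lower bound that matches both terms up to logarithms when user mobility may depend on past requests. We also show that adding up separately learned predictions loses $\Omega(U\sqrt{NCT})$ hits in the worst case, whichever deterministic learner is used for each user.

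## I. Introduction

A fog radio access network relieves its fronthaul by storing popular contents at fog access points (F-APs). New contents keep appearing, and users enter and leave each region. The F-APs must therefore predict the popularity of unseen contents for a changing audience.

Online caching policies attain optimal regret against the best fixed cache [2], [3], but a fixed cache cannot follow such changes. Context-aware policies compete with a changing cache. Demand was assumed to vary smoothly with the context in [4], and to follow one linear model per location in [5]. Jiang *et al.* [1] gave each mobile user a logistic model and predicted popularity by averaging over the users present. Their main result [1, Theorem 4] states that the hit rate regret over $D$ requests satisfies

$$
R(D)\le \frac1D\left[\frac{U^2C}{U_{\min}}\Big(W_{\max}G_{\max}\sqrt{2D}+\tau\Big)+2CT\right]. \tag{1}
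$$

Here between $U_{\min}$ and $U$ users are present, $W_{\max}$ and $G_{\max}$ bound the parameter diameter and the gradients, and the constant $\tau$ bounds the modeling error. The proof applies a bound for convex losses to the absolute error of a sigmoid, which is not convex. We compare with the statement of (1) and do not use its proof.

Stronger general tools are now available. Online logistic regression has regret $\tilde O(N)$ [6], which suggests running such a learner for each user. Contextual combinatorial semi-bandits have regret $\tilde O(\sqrt{CA_0T\log|\mathcal G|})$ for $A_0$ items and a class $\mathcal G$ of reward functions with values in $[0,1]$ [7]. That result needs less feedback than ours, but for a regional model with $UN$ parameters it gives $\tilde O(U^{3/2}\sqrt{NCA_0T})$ lost hits. Neither approach gives a leading term sublinear in $U$.

This paper makes three contributions.

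1. We propose a coupled learning policy with regret $\tilde O(U^{3/4}\sqrt{NCT}+UNC)$ in hits. The bound improves under light demand and tolerates modeling error. For an exact model it depends only logarithmically on the size of the preference vectors.
2. We prove that both terms are optimal up to logarithms. The result extends to every limit $n\ge2$ on the number of users present at once.
3. We prove that separate learning loses $\Omega(U\sqrt{NCT})$ hits. Hence no improvement of the individual learners can replace the coupling.

Several ingredients come from earlier work. We use exponential weights for logistic models [6], implicit updates [8], the information-theoretic analysis of tempered posteriors [9], the shrunken-set comparator of [10], and the passage from logarithmic loss to first-order bounds [11]. Sharing information between a total and its components is the theme of forecast reconciliation [12].

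The closest precedent for our lower bound is due to Jin [13], who found a fourth-root dependence on the number of actions in linear bandits with adaptive action sets. His construction repeatedly hides a weak correlation with the posterior error. Ours has the same scheme, but places the correlation in the presence of users and works under full feedback. The upper bound in [13] uses a different, exponential-time method.

Section II gives the model and Section III the policy. Section IV states the bounds, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. Edge Caching Scenario

A region has $M$ F-APs of capacity $\varphi$, which jointly store $C=M\varphi$ contents of equal size. The population consists of $U$ users. At the start of period $t=1,\dots,T$, the environment chooses:

- a set $\mathcal U_t$ of at most $n\le U$ regional users;
- a set $\mathcal F_t$ of active contents, with features $\boldsymbol x_f\in[0,1]^N$;
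- hidden request probabilities $p_{u,f}$ for $u\in\mathcal U_t$ and $f\in\mathcal F_t$.

These choices may depend on the users' preferences and on the entire past. As in the analysis of [1], each content is active in one period. A content that returns is counted again. We assume $\sum_t|\mathcal F_t|\le F$ for a known $F$.

User $u$ requests $f$ at most once, and $y_{u,f}\in\{0,1\}$ indicates the request. We make the request law explicit: given the start of the period, the $y_{u,f}$ are independent with means $p_{u,f}$. Their arrival order is arbitrary. Put

$$
D_f=\sum_{u\in\mathcal U_t}y_{u,f},\qquad m_f=\sum_{u\in\mathcal U_t}p_{u,f},\qquad D=\mathbb E\sum_t\sum_{f\in\mathcal F_t}D_f .
$$

The regional popularity of [1] is $m_f/|\mathcal U_t|$.

Let $\sigma(z)=1/(1+e^{-z})$ and $\sigma_f(\boldsymbol w)=\sigma(\boldsymbol w^T\boldsymbol x_f)$. Let $\mathcal E\subset\mathbb R^N$ be a known convex body on which $|\boldsymbol w^T\boldsymbol x_f|\le B$ for all $f$. Each user has a fixed unknown $\boldsymbol w_u^*\in\mathcal E$ such that

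$$
\sum_{t:\,u\in\mathcal U_t}\ \sum_{f\in\mathcal F_t}|p_{u,f}-\sigma_f(\boldsymbol w_u^*)|\le\tau. \tag{2}
$$

### B. Edge Caching Problem Formulation

In each period, a policy sees $\mathcal U_t$, the features and all earlier requests. It then selects $S_t\subseteq\mathcal F_t$ with $|S_t|\le C$. We treat two loading rules. Under *prefetching* ($\iota=0$), selected contents are loaded in advance. Under *loading on a miss* ($\iota=1$), the first request for each of them is a miss.

A selected content yields $r_f=r((p_{u,f})_{u\in\mathcal U_t})$ expected hits, where

$$
r(\boldsymbol p)=\sum_up_u-\iota\Big[1-\prod_u(1-p_u)\Big].
$$

Every partial derivative of $r$ lies in $[0,1]$. The regret in hits and the regret of the overall cache hit rate are

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le C}\sum_{f\in S}r_f-\sum_{f\in S_t}r_f\Big],\qquad R(D)=\frac{\mathrm{Reg}}D, \tag{3}
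$$

where $S$ ranges over subsets of $\mathcal F_t$. For $\iota=0$, the benchmark is that of [1]. Its expected number of hits is

$$
H=\mathbb E\sum_tH_t,\qquad H_t=\max_{|S|\le C}\sum_{f\in S}m_f .
$$

Thus $H\le\min\{D,nCT\}$.

## III. The Proposed Coupled Learning Based Edge Caching Policy

### A. Policy Description

The policy keeps a probability density $\pi_u$ on $\mathcal E$ for each user, initially uniform. We write $\pi[g]=\int g\,d\pi$. Each period has three steps.

1. Score the active contents by (4).
2. Select the $C$ highest scores, or all contents if there are fewer. Break ties by content index.
3. After the period, replace $\pi_u$ by the density $\pi_u^+$ of (5) for each $u\in\mathcal U_t$.

The policy does not need to know $B$ or $\tau$.

For loading on a miss, Step 2 can use a priority queue, as in [1]. Each missed content is scored and inserted. On overflow the lowest-ranked content is dropped, with contents of earlier periods ranked last. A member of $S_t$ is never dropped, so the queue obtains at least the hits credited in (3). Features of unrequested contents are then needed only in Step 3.

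### B. Online Content Popularity Prediction

The predicted request probabilities and the score of $f$ are

$$
\hat p_{u,f}=\pi_u[\sigma_f],\qquad \hat r_f=r\big((\hat p_{u,f})_{u\in\mathcal U_t}\big). \tag{4}
$$

### C. Offline Coupled User Preference Learning

Let $\ell(v,y)=-y\ln v-(1-y)\ln(1-v)$. For $\boldsymbol\xi\in[-1,1]^{\mathcal F_t}$, define

$$
\pi_u^+(\boldsymbol w)=\frac{\pi_u(\boldsymbol w)}{Z_u(\boldsymbol\xi)}\exp\Big(-\frac14\sum_{f\in\mathcal F_t}\big[\ell(\sigma_f(\boldsymbol w),y_{u,f})+\xi_f\sigma_f(\boldsymbol w)\big]\Big), \tag{5}
$$

where $Z_u(\boldsymbol\xi)$ is the normalizing constant. Put $p_{u,f}^+=\pi_u^+[\sigma_f]$ and $m_f^+=\sum_{u\in\mathcal U_t}p_{u,f}^+$, and let

$$
K=4+\ln F,\qquad \psi_f(m)=\frac{m-D_f}{K\sqrt{1+m}} .
$$

All regional users share one vector $\boldsymbol\xi$, chosen so that

$$
\big|\xi_f-\operatorname{clip}(\psi_f(m_f^+))\big|\le\frac1{4F}\qquad\text{for all }f\in\mathcal F_t. \tag{6}
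$$

Here $\operatorname{clip}$ is the projection onto $[-1,1]$. The condition is implicit, since $m_f^+$ depends on $\boldsymbol\xi$.

The noise in $D_f$ has variance at most $m_f$. After normalization it is comparable to a single label, so every user can absorb it at little cost. An error shared by many users, however, produces a systematic correction.

**Theorem 1.** *Condition (6) always has a solution, and every $\pi_u$ is log-concave. If $\mathcal E$ is a centered cube or Euclidean ball of radius $A\ge1$, the policy has a randomized implementation with $\mathrm{poly}(U,N,F,C,T,A)$ real-number operations. For that implementation, the regret bound (7) below increases by at most $2C+1$.*

*Proof:* The proof is given in Appendix A.

## IV. Performance Analysis

We bound the prediction error, deduce the regret bound, and then prove its optimality. Define

$$
L=4N\ln\big((B+3)^2F\big)+(B+3)\tau+1,\qquad V=\min\{H,\sqrt{CTH}\}.
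$$

In statements with $\tilde O$, we hide logarithms of $B+3$ and $F$ and assume $(B+3)\tau=\tilde O(N)$. The explicit bounds hold for every $\tau$.

### A. The Upper Bound of the Popularity Prediction Error

**Theorem 2.** *Under either loading rule, the proposed policy satisfies*

$$
\mathbb E\sum_{t=1}^T\max_{|S|\le C}\sum_{f\in S}|\hat r_f-r_f|\le3\sqrt{KULV}+(K+2C)UL .
$$

*Proof:* The proof is given in Appendix B.

### B. The Regret Bound of the Overall Cache Hit Rate

**Theorem 3.** *Under either loading rule, the proposed policy satisfies*

$$
\mathrm{Reg}\le6\sqrt{KULV}+2(K+2C)UL . \tag{7}
$$

*In particular,*

$$
R(D)\le6\sqrt{KUL}\,\min\Big\{\frac1{D^{1/2}},\frac{(CT)^{1/4}}{D^{3/4}}\Big\}+\frac{2(K+2C)UL}D, \tag{8}
$$

*and*

$$
\mathrm{Reg}=\tilde O\big(n^{1/4}\sqrt{UNCT}+UNC\big). \tag{9}
$$

*Proof:* The proof is given in Appendix C.

To compare with (1), take its most favorable case $U_{\min}=U$. The factor $W_{\max}G_{\max}$ is replaced by $\sqrt{KL}=\tilde O(\sqrt N)$, and the other dependences improve as follows.

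- The coefficient $UC$ of $D^{-1/2}$ becomes $\sqrt U$.
- Bound (1) is informative only when $D>2CT$. Throughout that range, (8) gains a further factor $(CT/D)^{1/4}$.
- When $D$ is of order $UCT$, the leading term in hits falls from $(UC)^{3/2}\sqrt T$ to $U^{3/4}\sqrt{CT}$.

The term $2CT$ in (1) arises because a policy that loads on a miss is compared with a benchmark that prefetches. For that comparison, one adds $CT$ to (7), since $m_f\le r_f+1$. When both use the same rule, no term linear in $T$ remains.

### C. The Lower Bound of the Regret

Call a prefetching policy *separable* if it ranks contents by $\sum_{u\in\mathcal U_t}\hat p_{u,t}(\boldsymbol x_f)$, with ties broken by index, where each predictor $\hat p_{u,t}$ is a deterministic function of user $u$'s own past record. The record consists of that user's presence, features and labels. This is the prediction architecture of [1], with an arbitrary learner.

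**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $2\le n\le U$ and $N,C,T\ge1$. Consider environments with $\mathcal E=[-1,1]^N$, $B=1$, $\tau=0$ and $F=2CT$.*

*(i) Under either loading rule, for every policy, possibly randomized, some such environment gives*

$$
\mathrm{Reg}\ge c\min\big\{nCT,\ n^{1/4}\sqrt{UNCT}+UNC\big\}.
$$

*(ii) For every separable policy, some such environment gives*

$$
\mathrm{Reg}\ge c\min\big\{nCT,\ n^{1/2}\sqrt{UNCT}\big\}.
$$

*Proof:* The proof is given in Appendix D.

Since $\mathrm{Reg}\le nCT$ always holds, (9) and part (i) determine the minimax regret up to logarithms. Over long horizons, separable policies are worse by a factor $n^{1/4}$, again up to logarithms.

The dimension in (7) cannot be replaced by norm bounds. With $U=n=2$, $C=1$ and $T=N^2$, Step 1 of Appendix D uses features and preference vectors of Euclidean norm at most one. It forces $\mathrm{Reg}\ge T^{3/4}/160$, although $D\le4T$.

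## V. Conclusions

We have determined, up to logarithms, the minimax regret of edge caching with learned logistic preferences. The optimal exponent of the number of users in the leading term is $3/4$, and separable policies cannot attain it.

The lower bounds concern policies that select one set per period, as the benchmark does. The factor $n^{1/4}$ is forced by mobility that depends on past requests. For schedules fixed in advance, (9) still holds, but our argument gives only $\Omega(\sqrt{UNCT}+UNC)$ over long horizons. Closing that gap remains open, as does lowering the high polynomial cost of the update.

## Appendix

### A. Proof of Theorem 1

For $|\xi|\le1$, the second derivative of $\ell(\sigma(z),y)+\xi\sigma(z)$ is $\sigma'(z)[1+\xi(1-2\sigma(z))]\ge0$. Hence $-\ln\pi_u$ is convex. Its gradient and Hessian have norms at most $F\sqrt N$ and $FN$.

With $a=\sqrt{1+m}$, we have $K\psi_f(m)=a-(1+D_f)/a$. Thus $\psi_f$ is an increasing bijection from $(-1,\infty)$ to $\mathbb R$. Define

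$$
\Psi(\boldsymbol\xi)=-4\sum_{u\in\mathcal U_t}\ln Z_u(\boldsymbol\xi)-\sum_{f\in\mathcal F_t}\int_0^{\xi_f}\psi_f^{-1}(v)\,dv .
$$

Then $\partial_f\Psi=m_f^+-\psi_f^{-1}(\xi_f)$. At a maximizer over $[-1,1]^{\mathcal F_t}$, the optimality conditions read $\xi_f=\operatorname{clip}(\psi_f(m_f^+))$. This proves existence.

For the running time, note that

$$
-\nabla^2\Psi=\tfrac14\sum_u\operatorname{Cov}_{\pi_u^+}\big((\sigma_f)_f\big)+\operatorname{diag}\big((\psi_f^{-1})'(\xi_f)\big).
$$

The first matrix is positive semidefinite with norm at most $UF$. The entries of the second are $2Ka^3/(a^2+1+D_f)$, where $1/(K+1)\le a\le K+U+1$. So the smoothness constant of $\Psi$ and the inverse of its strong concavity constant are polynomially bounded. Projected gradient ascent therefore reaches any inverse-polynomial distance from the maximizer in polynomially many steps, given gradients of sufficient inverse-polynomial accuracy. This yields (6), whose left side has a polynomial Lipschitz constant.

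Gradients and scores require only means of $[0,1]$-valued functions under log-concave densities. We use the following result of [14]. Suppose a convex body contains the unit ball and lies in a ball of radius $R_0$, and a convex potential on it is $L_0$-Lipschitz and $L_1$-smooth. Then projected Langevin Monte Carlo samples the associated density within total variation $\delta$ using $\mathrm{poly}(N,R_0,L_0,L_1,1/\delta)$ gradient and projection steps.

By Hoeffding's inequality, polynomially many samples ensure that (6) holds in all periods and all scores are accurate to $1/T$, except with probability $1/(UCT)$. Compare the run with one in which every faulty output is replaced by a correct one. Theorem 3 applies to the corrected run, with an extra $2C/T$ per period for score errors. The event that the runs differ adds at most $1$ to the regret. ∎

### B. Proof of Theorem 2

Write $h^2(\mathsf P,\mathsf Q)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2$, and identify a number in $[0,1]$ with its Bernoulli law. We use the standard facts that $h^2$ is convex, is subadditive over products, is at most $\mathrm{KL}$, and satisfies $(p-v)^2\le h^2(p,v)$.

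The identity $v-p=(\sqrt v-\sqrt p)^2+2\sqrt p(\sqrt v-\sqrt p)$ and Cauchy–Schwarz give

$$
|\mathsf Q[g]-\mathsf P[g]|\le\|g\|_\infty h^2(\mathsf P,\mathsf Q)+2\sqrt{\mathsf P[g^2]\,h^2(\mathsf P,\mathsf Q)} . \tag{10}
$$

Fix a period $t$. Sums over $u$ and $f$ range over $\mathcal U_t$ and $\mathcal F_t$. Let $\mathbb E_t$ condition on the past and on the environment's choices for this period. Define

$$
k_u=\mathrm{KL}(\pi_u^+\|\pi_u),\qquad h_u(\boldsymbol w)=\sum_fh^2(\sigma_f(\boldsymbol w),p_{u,f}),\qquad\bar h_u=\pi_u^+[h_u],
$$

$$
\Delta_f=m_f^+-m_f,\quad a_f=\sqrt{1+m_f^+},\quad b_f=\sqrt{1+m_f},\quad q_f=|\Delta_f|\min\{1,|a_f-b_f|\}.
$$

Steps 1–3 prove the key inequality

$$
\mathbb E\sum_t\Big[\sum_u\Big(k_u+\frac{\bar h_u}2\Big)+\frac1K\sum_fq_f\Big]\le UL . \tag{11}
$$

Steps 4 and 5 convert it into the theorem.

*Step 1: The gain from coupling.* Let $\zeta_f=(D_f-m_f)/b_f$. These variables are conditionally independent. Since $e^x\le1+x+x^2$ for $|x|\le1$,

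$$
\mathbb E_te^{\lambda\zeta_f}\le\prod_u\big(1+\lambda^2p_{u,f}/b_f^2\big)\le e^{\lambda^2}\qquad(|\lambda|\le1). \tag{12}
$$

Direct calculation gives

$$
K\psi_f(m_f^+)=-\zeta_f+(a_f-b_f)\Big(1+\frac{1+D_f}{a_fb_f}\Big).
$$

Let $s\in\{\pm1\}$ be the sign of $\Delta_f$, and let $g=\min\{1,|a_f-b_f|\}$. Then

$$
Ks\operatorname{clip}(\psi_f(m_f^+))\ge\min\{K,\,g-s\zeta_f\}\ge g-s\zeta_f-e^{|\zeta_f|-K},
$$

where the last step uses $\max\{x,0\}\le e^{x-1}$. Multiply by $|\Delta_f|/K$, and use (6) and $|\Delta_f|\le U$:

$$
\xi_f\Delta_f\ge\frac{q_f-\zeta_f\Delta_f}K-\frac UKe^{|\zeta_f|-K}-\frac U{4F}.
$$

By (12), $\mathbb E_te^{|\zeta_f|}\le2e$. The choice of $K$ now gives

$$
\mathbb E_t[\xi_f\Delta_f]\ge\frac1K\mathbb E_t[q_f-\zeta_f\Delta_f]-\frac U{2F}. \tag{13}
$$

*Step 2: The cost of the noise.* Suppose a random function $\Gamma$ satisfies $\mathbb E_te^{\Gamma(\boldsymbol w)}\le1$ for every fixed $\boldsymbol w$. The Donsker–Varadhan inequality $\pi_u^+[\Gamma]\le k_u+\ln\pi_u[e^\Gamma]$ holds for every realization. Since $\pi_u$ is fixed at the start of the period, Jensen's inequality yields

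$$
\mathbb E_t\pi_u^+[\Gamma]\le\mathbb E_tk_u . \tag{14}
$$

This holds however $\pi_u^+$ depends on the other users' requests.

Put $\Lambda_u(\boldsymbol w)=\sum_f[\ell(\sigma_f(\boldsymbol w),y_{u,f})-\ell(p_{u,f},y_{u,f})]$, which is almost surely finite. By independence,

$$
\mathbb E_te^{-\Lambda_u(\boldsymbol w)/2}=\prod_f\Big(1-\tfrac12h^2(\sigma_f(\boldsymbol w),p_{u,f})\Big)\le e^{-h_u(\boldsymbol w)/2}.
$$

Thus (14) applies to $\Gamma=(h_u-\Lambda_u)/2$, and

$$
\mathbb E_t\pi_u^+[\Lambda_u]\ge\mathbb E_t[\bar h_u-2k_u]. \tag{15}
$$

By (12), it also applies to $\Gamma=\sum_f\zeta_f(\sigma_f-p_{u,f})-h_u$. Summing that inequality over users gives

$$
\mathbb E_t\sum_f\zeta_f\Delta_f\le\mathbb E_t\sum_u(k_u+\bar h_u). \tag{16}
$$

*Step 3: Telescoping.* Let $\gamma=1/((B+3)^2F)$, and let $\nu_u$ be uniform on $(1-\gamma)\boldsymbol w_u^*+\gamma\mathcal E$. Its divergence from the initial density is $N\ln(1/\gamma)$. Put

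$$
\Phi_u=\Lambda_u+\sum_f\xi_f(\sigma_f-p_{u,f}).
$$

Since $\pi_u^+\propto\pi_ue^{-\Phi_u/4}$,

$$
4\big[\mathrm{KL}(\nu_u\|\pi_u)-\mathrm{KL}(\nu_u\|\pi_u^+)\big]+\nu_u[\Phi_u]=4k_u+\pi_u^+[\Phi_u]. \tag{17}
$$

We have $\sum_u\pi_u^+[\Phi_u]=\sum_u\pi_u^+[\Lambda_u]+\sum_f\xi_f\Delta_f$. By (13), (15), (16) and $K\ge4$, the right side of (17), summed over users, has conditional mean at least

$$
\mathbb E_t\Big[\sum_u\Big(k_u+\frac{\bar h_u}2\Big)+\frac1K\sum_fq_f\Big]-\frac{U|\mathcal F_t|}{2F}.
$$

For the left side, let $v=\sigma(z)$ with $|z|\le B$. If $p\ge v$, convexity in $p$ gives

$$
\mathrm{KL}(p\|v)\le\frac{p-v}{1-v}\ln\frac1v\le(p-v)\Big(1+\ln\frac1v\Big)\le(B+2)|p-v|.
$$

The case $p<v$ is symmetric. Since $|\xi_f|\le1$,

$$
\mathbb E_t\nu_u[\Phi_u]\le(B+3)\sum_f\nu_u\big[|\sigma_f-p_{u,f}|\big].
$$

On the support of $\nu_u$, we have $|\sigma_f(\boldsymbol w)-\sigma_f(\boldsymbol w_u^*)|\le\gamma B/2$. By (2), the last display sums over time to at most $(B+3)\tau+1/2$ for each user. The divergences in (17) telescope, because absent users are not updated. This proves (11).

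*Step 4: The error after the update.* Let $r_f^+=r((p_{u,f}^+)_u)$, and define

$$
d_f=\sum_uh^2(p_{u,f}^+,p_{u,f}),\qquad z_f=q_f+2d_f,\qquad\omega(m)=\min\{m,\sqrt m\}.
$$

Convexity gives $\sum_fd_f\le\sum_u\bar h_u$. Hence (11) implies $\mathbb E\sum_t\sum_fz_f\le KUL$. We claim that

$$
|r_f^+-r_f|\le z_f+3\sqrt{\omega(m_f)z_f}. \tag{18}
$$

Apply (10) to the two product laws and the event that $f$ is requested. Its true probability is at most $\min\{1,m_f\}\le\omega(m_f)$. Therefore

$$
|r_f^+-r_f|\le|\Delta_f|+d_f+2\sqrt{\omega(m_f)d_f}.
$$

If $m_f\le1$, apply (10) to each user and sum. Cauchy–Schwarz gives $|\Delta_f|\le d_f+2\sqrt{m_fd_f}$, and (18) follows.

If $m_f>1$, there are two cases. When $|a_f-b_f|\ge1$, we have $|\Delta_f|=q_f$. Otherwise $\Delta_f^2=(a_f+b_f)q_f\le3b_fq_f\le5\sqrt{m_f}\,q_f$. In both cases $|\Delta_f|\le q_f+\sqrt{5\omega(m_f)q_f}$. Now (18) follows from $\sqrt{5q_f}+2\sqrt{d_f}\le\sqrt{7z_f}$.

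The function $\omega$ is increasing and concave, with $\omega(0)=0$. For any sets $S'_t\subseteq\mathcal F_t$ of size at most $C$, it follows that

$$
\mathbb E\sum_t\sum_{f\in S'_t}\omega(m_f)\le\mathbb E\sum_tC\,\omega(H_t/C)\le CT\,\omega\Big(\frac H{CT}\Big)=V.
$$

By (18) and Cauchy–Schwarz,

$$
\mathbb E\sum_t\sum_{f\in S'_t}|r_f^+-r_f|\le KUL+3\sqrt{KULV}. \tag{19}
$$

*Step 5: The error before the update.* Fix $u$, and let $s_f$ be the sign of $\hat p_{u,f}-p_{u,f}^+$. The function $g=\sum_{f\in S'_t}s_f(\sigma_f-p_{u,f})$ satisfies $|g|\le C$ and $g^2\le Ch_u$. Apply (10) with $\mathsf P=\pi_u^+$ and $\mathsf Q=\pi_u$:

$$
\sum_{f\in S'_t}|\hat p_{u,f}-p_{u,f}^+|\le Ck_u+2\sqrt{C\bar h_uk_u}\le2C\Big(k_u+\frac{\bar h_u}2\Big).
$$

Since $r$ is $1$-Lipschitz in each coordinate, (11) gives

$$
\mathbb E\sum_t\sum_{f\in S'_t}|\hat r_f-r_f^+|\le2CUL.
$$

Add (19), and take $S'_t$ to attain the maximum in the theorem. ∎

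### C. Proof of Theorem 3

Let $S_t^*$ attain the maximum in (3). The scores are nonnegative, so $S_t$ maximizes their sum over sets of size at most $C$. The regret of period $t$ is therefore at most

$$
\sum_{f\in S_t^*}(r_f-\hat r_f)+\sum_{f\in S_t}(\hat r_f-r_f)\le2\max_{|S|\le C}\sum_{f\in S}|\hat r_f-r_f|.
$$

Theorem 2 gives (7). Then $H\le D$ gives (8), and $H\le nCT$ gives (9). ∎

### D. Proof of Theorem 4

We draw the preferences at random. A lower bound on the average regret then holds for some fixed preferences.

Form $\lfloor U/n\rfloor$ disjoint groups of $n$ users. Each pair of a group and a coordinate $i\le N$ defines a *block*. There are $Q=N\lfloor U/n\rfloor\ge UN/(2n)$ blocks. They are run consecutively, for $T_0$ periods each, with independent randomness. Earlier blocks thus reveal nothing about the current one.

In a block, only members of its group can be present. Every period offers $C$ *neutral* contents with feature $\boldsymbol0$, followed in index order by $C$ *test* contents whose feature is the $i$th unit vector. Choose $w_{u,i}^*$ so that

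$$
\sigma(w_{u,i}^*)=\tfrac12+\epsilon\theta_u,\qquad\theta_u\in\{\pm1\},\quad0<\epsilon\le\tfrac1{10}.
$$

Then $|w_{u,i}^*|\le5\epsilon$, and the divergence between the two possible laws of a test label is at most $10\epsilon^2$. Neutral labels carry no information and are omitted below.

Let $X_t$ be the value $r_f$ of a test content minus that of a neutral one. Suppose the policy selects $\alpha_tC$ test contents. For any sign $s$, put $\beta_t=|\mathbf1\{s=1\}-\alpha_t|$. The regret of the period is at least

$$
C\big(\max\{X_t,0\}-\alpha_tX_t\big)\ge C\beta_t\,sX_t . \tag{20}
$$

If $s$ is uniform and the laws of the observations under $s=\pm1$ have divergence at most $1/2$, Pinsker's inequality gives

$$
\mathbb E\beta_t\ge\tfrac14 . \tag{21}
$$

*Step 1: A common preference.* Let all $n$ users be present, with $\theta_u=s$ for one uniform sign $s$. The derivative of $r(p,\dots,p)$ is $n[1-\iota(1-p)^{n-1}]\ge np$. Hence $sX_t\ge n\epsilon/4$.

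With $\epsilon=1/10$, the first period alone has expected regret at least $nC/160$. With $\epsilon=1/(10\sqrt{nCT_0})$, the divergence of the whole block is at most $1/10$. By (20) and (21), its expected regret is then at least $\sqrt{nCT_0}/160$.

*Step 2: Adaptive mobility.* Let $J=\lceil\sqrt n\rceil$, suppose $T_0\ge J$, and set

$$
\epsilon=\frac1{10\sqrt{CT_0}},\qquad\rho=\frac1{4\sqrt J}.
$$

Use $J$ epochs of $\lfloor T_0/J\rfloor$ periods, which cover at least half of the block. Draw all $\theta_u$ and $\boldsymbol s=(s_1,\dots,s_J)$ as independent uniform signs.

Define $\mu_{u,j}$ recursively as the conditional mean of $\theta_u$, given $s_1,\dots,s_{j-1}$ and user $u$'s record in this block before epoch $j$. Using a fresh coin, make $u$ present throughout epoch $j$ with probability

$$
\tfrac12\big[1+\rho s_j(\theta_u-\mu_{u,j})\big].
$$

Let $I_{u,j}$ indicate presence. Given $\boldsymbol s$, the pairs consisting of $\theta_u$ and the record of $u$ are independent and identically distributed. The signs $s_j,\dots,s_J$ are independent of everything before epoch $j$, so conditioning on them does not change $\mu_{u,j}$.

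*(a) Preferences remain uncertain.* Condition on $\boldsymbol s$. A binary observation whose probability, given $\theta_u$ and the earlier record, is $(1+x)/2$ adds at most

$$
\mathbb E\,\mathrm{KL}\big(\tfrac{1+x}2\,\big\|\,\tfrac12\big)\le\mathbb Ex^2
$$

to the mutual information between $\theta_u$ and the record. A test label adds at most $4\epsilon^2$. A presence indicator adds at most $\rho^2\mathbb E(\theta_u-\mu_{u,j})^2\le\rho^2$. The total is at most $4\epsilon^2CT_0+J\rho^2<1/4$.

By Pinsker's inequality, the information before epoch $j$ is at least $\mathbb E[\mu_{u,j}^2\mid\boldsymbol s]/2$. Hence $\mathbb E[\mu_{u,j}^2\mid\boldsymbol s]\le1/2$.

*(b) The hidden sign shifts the popularity.* Let $Y_j=s_j\sum_uI_{u,j}\theta_u$. By (a) and conditional independence,

$$
\mathbb E[Y_j\mid\boldsymbol s]=\frac{\rho n}2\big(1-\mathbb E[\mu_{u,j}^2\mid\boldsymbol s]\big)\ge\frac{\rho n}4,\qquad\operatorname{Var}(Y_j\mid\boldsymbol s)\le n .
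$$

With $k$ users present, the product terms in $r$ for test and neutral contents differ by at most $k\epsilon(0.6)^{k-1}\le2\epsilon$. Thus $s_jX_t\ge\epsilon(Y_j-2)$ throughout epoch $j$.

*(c) The hidden sign is hard to detect.* Reveal to the policy $s_1,\dots,s_{j-1}$ and all records through the end of epoch $j$. Fix the earlier signs and consider one user. Its earlier record has the same law under $s_j=\pm1$. Given that record, it is present with probability $1/2$ under either sign.

If it is present, the conditional probability of $\theta_u=1$ is

$$
\lambda_{s_j}=\tfrac12\big[1+\mu_{u,j}+\rho s_j(1-\mu_{u,j}^2)\big],
$$

so $|\lambda_+-\lambda_-|\le\rho$. Its test labels in the epoch have law $\mathsf R_\pm=\lambda_\pm\mathsf P_++(1-\lambda_\pm)\mathsf P_-$, where $\mathsf P_\pm$ is a product of at most $CT_0/J$ Bernoulli$(1/2\pm\epsilon)$ laws. By convexity of $1/x$ and the symmetry of $\mathsf P_\pm$,

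$$
\mathrm{KL}(\mathsf R_+\|\mathsf R_-)\le\chi^2(\mathsf R_+\|\mathsf R_-)\le\rho^2\chi^2(\mathsf P_+\|\mathsf P_-)\le\rho^2\big[(1+17\epsilon^2)^{CT_0/J}-1\big]\le\frac{\rho^2}J.
$$

Users are independent given the signs. The total divergence is therefore at most $n\rho^2/J\le1/16$, and (21) holds with $s=s_j$.

By (b), (c) and $0\le\beta_t\le1$,

$$
\mathbb E[\beta_tY_j]\ge\frac{\rho n}4\,\mathbb E\beta_t-\mathbb E\big|Y_j-\mathbb E[Y_j\mid\boldsymbol s]\big|\ge\frac{\rho n}{16}-\sqrt n .
$$

Since $J\le2\sqrt n$, (20) shows that every period in an epoch has expected regret at least $C\epsilon(n^{3/4}/100-\sqrt n-2)$. For $n$ above an absolute constant $n_0$, the block has expected regret at least $n^{3/4}\sqrt{CT_0}/4000$.

*Step 3: Proof of (i).* If $T_0<J$, then $n^{3/4}\sqrt{CT_0}\le nC$. If $n\le n_0$, then $n^{3/4}\sqrt{CT_0}\le n_0^{1/4}\sqrt{nCT_0}$. Step 1 covers both cases. So for all $n\ge2$ and $T_0\ge1$, one of the constructions gives block regret at least

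$$
c_1\big(n^{3/4}\sqrt{CT_0}+nC\big),
$$

with $c_1>0$ absolute.

If $T\le Q$, use $T$ blocks of one period, for a total of at least $c_1nCT$. Otherwise use all $Q$ blocks with $T_0=\lfloor T/Q\rfloor\ge T/(2Q)$. The total is then at least $\frac{c_1}2\big(n^{1/4}\sqrt{UNCT}+UNC\big)$. Unused periods have nonnegative regret, which proves (i).

*Step 4: Proof of (ii).* For $T\le Q$, Step 3 suffices. Otherwise use the same blocks, with independent uniform $\theta_u$ and $\epsilon=1/(10\sqrt{CT_0})$.

Let $\hat\theta_{u,t}=1$ if $\hat p_{u,t}$ strictly prefers test contents, and $\hat\theta_{u,t}=-1$ otherwise. In each period, draw fresh independent uniform signs $s_t,s'_t$, and take from the group

$$
\mathcal U_t=\{u:\theta_u=s_t,\ \hat\theta_{u,t}=s'_t\}.
$$

Given the past and the preferences, each user is present with probability $1/4$. Its own presence therefore carries no information about $\theta_u$. The laws of its record under $\theta_u=\pm1$ have divergence at most $10\epsilon^2CT_0=1/10$, so $\Pr(\hat\theta_{u,t}\ne\theta_u)\ge1/4$.

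If $s_t\ne s'_t$ and $\mathcal U_t$ is nonempty, the policy fills the cache with the wrong type and loses $C\epsilon|\mathcal U_t|$ expected hits. The expected regret of each period is thus at least

$$
\frac{C\epsilon}4\sum_u\Pr(\hat\theta_{u,t}\ne\theta_u)\ge\frac{C\epsilon n}{16}.
$$

Summing over periods and blocks gives $Qn\sqrt{CT_0}/160\ge\sqrt{nUNCT}/320$. ∎
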